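# Universality and PSPACE-hardness of the regulated dynamics in meshed multi-producer district heating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized controllers are known to regulate the producer temperatures, return temperatures and storage volumes of a multi-producer district heating system. The guarantee assumes that no tank outflow ever becomes negative, and for the temperatures inside the network it asserts only boundedness. We determine limits to improving both points, for lossless meshed networks with a common return setpoint, constant loads and constant assignable flows. First, with two producers whose setpoints differ arbitrarily little, the inlet temperatures of $d$ consumers can be made to follow, to any accuracy, any smooth vector field that keeps them between the two setpoints. This holds under every controller that regulates accurately enough without reversing a flow. Second, suppose that the system starts regulated, with supply temperatures in the range of the producer setpoints. The assumption on the outflows is then settled by one explicit temperature if that temperature lies outside the range. It is PSPACE-hard to decide for every fixed rational value strictly inside the range.

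## I. Introduction

District heating systems (DHSs) with several producers mix water of different temperatures. A consumer that regulates its return temperature draws less water when its supply gets warmer. This changes the mixing ratios upstream, and hence the supply temperatures. Local regulation thus closes a feedback loop through the distribution network.

Machado, Ferguson, Cucuzzella and Scherpen [1] design decentralized controllers for the model of [2]. They prove, for any topology, that the regulated variables converge and that the network temperatures stay bounded. The proof assumes that all tank outflows are non-negative along the trajectory. It is natural to ask whether boundedness can be strengthened, and whether this assumption can be checked from the data.

The feedback loop is studied by linearization in [3], where transport delay is shown to be able to destabilize a system with two suppliers. For gas blending, chaotic responses to periodic forcing are found numerically in [4]. In other fields, arbitrary dynamics have been embedded in competitive systems [5] and in dissipative networks [6]. Continuous-time Hopfield networks simulate space-bounded computation [7], and steady states of thermodynamic networks approximate arbitrary functions [8]. These constructions rely on freedom in the nonlinearities or on signed couplings. In a DHS, heat balances fix the nonlinearity and every junction forms a convex combination. To our knowledge, neither universality nor computational hardness has been shown for the closed loop of [1].

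### A. Contributions

In Section II we recall the model and isolate the dynamics that remain once the control objectives are met. Throughout, the loads and the freely assignable flows are constant, as proposed in [1], and the consumers share a return setpoint.

In Section III we prove that, on suitable meshed networks, these dynamics approximate every smooth vector field that respects the temperature bounds (Theorem 1). Two producers with any two distinct setpoints above the return setpoint suffice, and all hypotheses of [1] hold. In particular, four consumers suffice for chaos.

In Section IV we consider the elementary sufficient condition and the elementary necessary condition for non-negative tank outflows. We prove that the question is PSPACE-hard at every rational level strictly between them, and that the first violation can take exponential time (Theorem 2).

Three ideas are borrowed. They are the realization of vector fields on slow manifolds [6], the evaluation of Bernstein polynomials by multiplexing [9], and the iteration of a map with two registers and a clock [10]. The new element is a zigzag pipeline through which one consumer sets the mixing ratio of arbitrarily many junctions.

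### B. Notation

The norm $\|\cdot\|$ is the maximum norm, and smooth means $C^\infty$. An *element* is a pipe or junction of the supply layer.

| Symbol | Meaning |
|---|---|
| $N$, $V_v$, $T_v$ | number of elements; volume and temperature of element $v$ |
| $q_{\mathrm c,i}$, $P_{\mathrm c,i}$, $T_{\mathrm c,i}$ | flow, load and return temperature of consumer $i$ |
| $q_{\mathrm{st},k}$, $T_{\mathrm{sh},k}$ | outflow and hot layer temperature of tank $k$ |
| $T_{\mathrm c}^\star$, $T_{\mathrm p,k}^\star$ | consumer and producer setpoints |
| $x_v$, $X$ | normalized temperature of $v$; vector of all $x_v$ |

## II. System model

### A. Setup and main modeling assumptions

We use the lossless model of [1], with unit density and specific heat. Each producer feeds the network through a storage tank. Elements and consumers obey

$$V_v\dot T_v=\sum_k q_{kv}(T_k-T_v),\tag{1}$$

$$V_{\mathrm c,i}\dot T_{\mathrm c,i}=q_{\mathrm c,i}(T^{\rm in}_{\mathrm c,i}-T_{\mathrm c,i})-P_{\mathrm c,i}.\tag{2}$$

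The sum runs over the streams entering $v$, of rates $q_{kv}\ge0$, which come from elements or tanks. The inlet temperature $T^{\rm in}_{\mathrm c,i}$ is that of the junction to which consumer $i$ is attached.

The *free flows* are the outflows of all tanks except the first, together with the flows in the chords of a spanning tree. The free flows and the consumer flows determine all other flows by mass balance. In particular,

$$q_{\mathrm{st},1}=\sum_i q_{\mathrm c,i}-q_{\rm fix},\qquad q_{\rm fix}:=\sum_{k\ne1}q_{\mathrm{st},k}.\tag{3}$$

**Assumption 1.** (i) The loads are positive constants. (ii) The free flows are positive constants, as in [1, Remark 3]. (iii) All consumers have the setpoint $T_{\mathrm c}^\star$, and all producer setpoints lie in $[T_{\rm lo},T_{\rm hi}]$, where $T_{\mathrm c}^\star<T_{\rm lo}<T_{\rm hi}$.

These three temperatures are arbitrary and fixed from now on. For example, they may be $55$, $85$ and $85.1\,^\circ$C. Assumption 2 of [1] now says that $q_{\mathrm{st},1}(t)\ge0$ for all $t\ge 0$. We call this the *flow assumption*.

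### B. Regulated dynamics

The consumer controller of [1] sets $q_{\mathrm c,i}=z_i/(T^{\rm in}_{\mathrm c,i}-T_{\mathrm c}^\star)$, where the load estimate satisfies $\dot z_i=P_{\mathrm c,i}-z_i$.

Call a closed-loop state *regulated* if $z_i=P_{\mathrm c,i}$ for all $i$, and if the producer temperatures, consumer temperatures, and hot layer temperatures and volumes all equal their setpoints. The closed-loop equations of [1] leave the set of regulated states invariant. The return layer does not affect the supply layer, because the producer controllers cancel its influence.

Define

$$\Delta=T_{\rm hi}-T_{\rm lo},\quad \theta=\frac{T_{\rm lo}-T_{\mathrm c}^\star}{\Delta},\quad x_v=\frac{T_v-T_{\rm lo}}{\Delta},\quad p_i=\frac{P_{\mathrm c,i}}{\Delta},$$

and write $x_i$ for the normalized inlet temperature of consumer $i$. On regulated states the supply layer obeys

$$V_v\dot x_v=\sum_k q_{kv}(x_k-x_v),\qquad q_{\mathrm c,i}=\frac{p_i}{\theta+x_i},\tag{4}$$

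with the tanks at their setpoints. As long as the flows are non-negative, $[0,1]^N$ is forward invariant.

### C. Other controllers

By (2), the flow law in (4) is forced whenever $T_{\mathrm c,i}\equiv T_{\mathrm c}^\star$. We need an approximate version of this fact.

Consider a network whose pipes are oriented so that all flows in (4) are positive on $[0,1]^N$. Let a solution of (1)–(2) on $[0,\infty)$ be generated by any control laws, with locally integrable flows. We call it *$\delta$-regulated* if $X(0)\in[0,1]^N$, the free flows have their prescribed values, no flow becomes negative, and at all times

$$|T_{\mathrm c,i}-T_{\mathrm c}^\star|\le\delta\Delta,\qquad |T_{\mathrm{sh},k}-T_{\mathrm p,k}^\star|\le\delta\Delta\qquad\text{for all }i,k.$$

**Proposition 1.** For each such DHS there is a constant $C$ with the following property. If $X$ is $\delta$-regulated, $\delta\le\min\{1,\theta/4\}$ and $t_0\ge0$, then some solution $\hat X$ of (4) in $[0,1]^N$ satisfies $\|X-\hat X\|\le C\delta$ on $[t_0,t_0+1]$.

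*Proof.* By (1), $X$ stays in $[-\delta,1+\delta]^N$. With $e_i=(T_{\mathrm c,i}-T_{\mathrm c}^\star)/\Delta$, equation (2) reads

$$V_{\mathrm c,i}\dot e_i=q_{\mathrm c,i}(\theta+x_i-e_i)-p_i .$$

Since $\theta+x_i-e_i\ge\theta/2$, integration bounds the $L^1$ norm of $q_{\mathrm c,i}$ on $[t_0,t_0+1]$ by a constant. All flows are affine in the consumer flows. Hence all flows, and $\dot X$, have bounded $L^1$ norms as well.

Let $F$ be the vector field of (4). With the orientation kept fixed, it is smooth on $[-\theta/4,2]^N$. We have

$$\dot X=F(X)+\sum_i\frac{V_{\mathrm c,i}\dot e_i+q_{\mathrm c,i}e_i}{\theta+x_i}\,F_i(X)+E(t).$$

Here the fraction equals $q_{\mathrm c,i}-p_i/(\theta+x_i)$, each $F_i$ is affine, and $E$ collects the tank temperature errors.

The terms with $E$ and $q_{\mathrm c,i}e_i$ have $L^1$ norm $O(\delta)$. The terms with $\dot e_i$ have integral $O(\delta)$ over every subinterval, by integration by parts and the bound on $\dot X$. Let $\hat X(t_0)$ be a point of $[0,1]^N$ nearest to $X(t_0)$, and apply Gronwall's inequality. ∎

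## III. Network design and universality

In this section we build a network whose regulated dynamics approximate a prescribed vector field. Consumers act as valves, and junctions perform the arithmetic.

### A. A consumer as a valve

Fix $0<\gamma\le\min\{\theta/2,1/30\}$ and set

$$a=\frac{\theta+1+\gamma}{1+2\gamma}\le\theta+1,\qquad p=a(\theta-\gamma),\qquad \Lambda=\frac{2(\theta+1)}{\theta}.$$

Suppose that a junction at temperature $x$ receives the constant flow $a$ and serves a consumer of normalized load $p$. The flow left over is

$$\sigma(x)=a-\frac{p}{\theta+x}=\frac{a(x+\gamma)}{\theta+x}.$$

Direct computation gives

$$\sigma(-\gamma)=0,\qquad\sigma(1+\gamma)=1,\qquad 0<\sigma'\le\Lambda\ \text{ on }[-\gamma,1+\gamma].\tag{5}$$

### B. Mixing formulas

A *mixing formula* is a finite ordered binary tree with at least one inner vertex. Inner vertices are called *gates*. Each has two children and a label in $\{1,\dots,d\}$. Each leaf carries a constant in $(0,1)$, which is its value. At $x\in[0,1]^d$, a gate with label $i$ whose children have values $\varphi'$ and $\varphi''$ has the value

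$$(1-\sigma(x_i))\,\varphi'+\sigma(x_i)\,\varphi''.\tag{6}$$

The value $\varphi(x)\in(0,1)$ of the formula is that of its top gate.

**Proposition 2.** Let $G:\mathbb R^d\to\mathbb R$ be smooth with $G([0,1]^d)\subset[0,1]$. For every integer $r\ge0$, $G$ is a limit in $C^r([0,1]^d)$ of mixing formulas with rational leaves.

*Proof.* Replacing $G$ by $(1-2\nu)G+\nu$ with $\nu>0$ small, we may assume that it takes values in $(0,1)$ near the cube. Applied coordinatewise, $\sigma$ maps $(-\gamma,1+\gamma)^d$ diffeomorphically onto $(0,1)^d$. Blend $G\circ\sigma^{-1}$ with the constant $1/2$ by a smooth cutoff. This gives a smooth $\tilde G:[0,1]^d\to(0,1)$ with $\tilde G\circ\sigma=G$ on $[0,1]^d$.

Take the complete tree of height $dn$, with $n$ levels for each label. If the path to a leaf chooses the second child at $k_i$ gates of label $i$, give the leaf the constant $\tilde G(k/n)$. The value of this formula is

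$$\sum_{k\in\{0,\dots,n\}^d}\tilde G(k/n)\prod_{i=1}^d\binom n{k_i}\sigma(x_i)^{k_i}(1-\sigma(x_i))^{n-k_i}.$$

This is the Bernstein polynomial of $\tilde G$, evaluated at $\sigma(x)$. Bernstein polynomials of a smooth function converge with all derivatives, since each derivative is a Bernstein average of scaled finite differences [11]. Finally, perturb the leaves to rational numbers. ∎

### C. Construction of the network

Let formulas $\varphi_1,\dots,\varphi_d$ and numbers $\tau_1,\dots,\tau_d,\eta>0$ be given. Take $\kappa=\lfloor a\rfloor+1$ copies of each formula. Let $g_i$ be the total number of gates with label $i$ in all copies.

Tank 1, with setpoint $T_{\rm lo}$, feeds a junction $\mathsf L$. Tank 2, with setpoint $T_{\rm hi}$, feeds a junction $\mathsf H$. Consumer $0$ is attached to a junction $\mathsf D$, and consumer $i\in\{1,\dots,d\}$ to a junction $\mathsf C_i$. The pipes are as follows.

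**(a)** For each $i$ there is a separate zigzag path

$$\mathsf L=\mathsf S_0\to\mathsf M_1\leftarrow\mathsf S_1\to\mathsf M_2\leftarrow\cdots\to\mathsf M_{2g_i+1}\leftarrow\mathsf S_{2g_i+1}=\mathsf C_i .$$

Its inner junctions $\mathsf M_k$ and $\mathsf S_k$ are called *mixers* and *splitters*. The $j$th gate with label $i$ is assigned to $\mathsf M_{2j}$. Its first child is assigned to $\mathsf S_{2j-1}$ and its second child to $\mathsf S_{2j}$.

**(b)** If the child assigned to a splitter is a gate, a pipe carries the flow $1$ from that gate's mixer to the splitter. If it is a leaf with constant $c$, two pipes carry the flows $c$ from $\mathsf H$ and $1-c$ from $\mathsf L$ to the splitter.

**(c)** The mixer of the top gate of each copy of $\varphi_i$ sends $a/\kappa$ to $\mathsf C_i$ and $1-a/\kappa$ to $\mathsf D$. Each odd-numbered mixer sends $1$ to $\mathsf D$.

**(d)** There are pipes $\mathsf L\to\mathsf D$ and $\mathsf H\to\mathsf D$. The outflow of tank 2 is one plus the sum of all leaf constants, so $\mathsf H\to\mathsf D$ carries the flow $1$.

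The pipes in (a) and (d) form a spanning tree. Those in (b) and (c) are its chords, and their prescribed flows are positive constants. The return layer is the mirror image of the supply layer.

Let $A$ be the total flow into $\mathsf D$ through pipes other than $\mathsf L\to\mathsf D$. Let $h\in[0,A]$ be the sum of flow times temperature over these pipes. The loads are

$$p_0=A(\theta+1+\gamma),\qquad p_1=\dots=p_d=p.\tag{7}$$

The junction $\mathsf C_i$ has volume $a\tau_i$, and every other element has volume $\eta$. Write $x=(x_1,\dots,x_d)$, and let $y_i$ be the mean temperature of the $\kappa$ pipes entering $\mathsf C_i$. Whatever the consumer flows are, as long as no flow is reversed, (1) gives

$$\tau_i\dot x_i=y_i-x_i.\tag{8}$$

**Proposition 3.** Consider (4) on $[0,1]^N$. **(I)** On the $i$th path, every pipe $\mathsf S_k\to\mathsf M_k$ carries $\sigma(x_i)$, and every pipe $\mathsf S_{k-1}\to\mathsf M_k$ carries $1-\sigma(x_i)$. **(II)** All pipe and tank flows are positive, and the supply layer has no directed cycle.

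*Proof.* The junction $\mathsf C_i$ receives $a$, so it passes $\sigma(x_i)$ to the last mixer. Through the chords, each mixer emits a unit flow and each splitter receives a unit flow. Claim (I) follows by mass balance along the path.

These flows are positive by (5). The pipe $\mathsf L\to\mathsf D$ carries $p_0/(\theta+x_0)-A\ge A\gamma/(\theta+1)$. The outflow of tank 1 is the sum of the flows leaving $\mathsf L$, so it is positive too.

Order the junctions as follows: $\mathsf L$ and $\mathsf H$; the two splitters and then the mixer of each gate, by increasing height of the gate; the $\mathsf C_i$; the odd mixers; $\mathsf D$. Every pipe points forward in this order. ∎

The path may be arbitrarily long, so one consumer operates any number of gates. This is why no lower bound on $\Delta$ is needed.

### D. Evaluation of the formulas

The *working elements* are $\mathsf L$, $\mathsf H$, the splitters, the even mixers, and all pipes entering a splitter, an even mixer or some $\mathsf C_i$. They receive water only from one another and from the tanks.

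Each working element $v$ has a nominal value $\phi_v(x)$. It is $0$ at $\mathsf L$ and $1$ at $\mathsf H$. At a splitter or mixer it is the value of the assigned child or gate. A pipe has the nominal value of its upstream junction. A state is *matched* if $x_v=\phi_v(x)$ for all working elements.

**Proposition 4.** Suppose that all formulas have height at most $\ell$ and leaves in $[c_0,1-c_0]$, and that all $\tau_i\ge\tau$. There are $C,\lambda>0$, depending only on $\theta,\gamma,\ell,c_0,\tau$, such that every solution of (4) in $[0,1]^N$ satisfies

$$|y_i(t)-\varphi_i(x(t))|\le C\big(e^{-\lambda t/\eta}+\eta\big),\qquad t\ge0 .$$

If the initial state is matched, the exponential term can be omitted.

*Proof.* Every working element has total inflow at least

$$2\lambda:=\min\{c_0,\ \sigma(0),\ 1-\sigma(1),\ a/\kappa\}.$$

By (6) and Proposition 3(I), $\sum_kq_{kv}(\phi_k-\phi_v)=0$. Hence the errors $\xi_v=x_v-\phi_v(x)$, taken to be zero at the tanks, satisfy

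$$\eta\dot\xi_v=\sum_kq_{kv}(\xi_k-\xi_v)-\eta\,\tfrac{d}{dt}\phi_v(x).$$

Equation (8) gives $|\dot x_i|\le1/\tau$. Induction on the height in (6) then gives $|\frac d{dt}\phi_v(x)|\le\ell\Lambda/\tau$.

Let $m_v\le4\ell+2$ be the largest number of elements on a directed path ending at $v$. Consider $W=\max_v2^{-m_v}|\xi_v|$. At any maximizing $v$, every $k$ that feeds $v$ has $|\xi_k|\le|\xi_v|/2$. The upper Dini derivative therefore satisfies

$$D^+W\le-\frac\lambda\eta W+\frac{\ell\Lambda}\tau .$$

The claim follows because $|y_i-\varphi_i(x)|\le2^{4\ell+2}W$ and $W(0)\le1$, with $W(0)=0$ in the matched case. ∎

### E. Overall behavior

Since $[0,1]^N$ is invariant, the inlet temperatures can only follow vector fields $f$ such that, on $[0,1]^d$,

$$f_i(x)\ge0\ \text{ if }x_i=0,\qquad f_i(x)\le0\ \text{ if }x_i=1.\tag{9}$$

Up to an arbitrarily small error, this is the only restriction.

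**Theorem 1.** Let $f:\mathbb R^d\to\mathbb R^d$ be smooth and satisfy (9). Let $r\ge1$ and $\varepsilon\in(0,1)$. There is a meshed DHS satisfying Assumption 1, with two producers and $d+1$ consumers, that has the following properties.

**(I)** From every regulated state with $X(0)\in[0,1]^N$, all pipe and tank flows stay positive. Thus all hypotheses of [1, Theorem 1] hold.

**(II)** System (4) has a forward invariant $C^r$ graph over $x\in[0,1]^d$ on which all flows are positive and
$$\dot x=\tilde f(x),\qquad\|\tilde f-f\|_{C^r([0,1]^d)}\le\varepsilon .$$
The graph attracts exponentially all nearby solutions with $x(0)\in[0,1]^d$.

**(III)** There is $\delta>0$ such that every $\delta$-regulated solution, under any controllers, satisfies $\|\dot x(t)-f(x(t))\|\le\varepsilon$ for all $t\ge\varepsilon$.

*Proof.* Let $1/\tau$ be a positive Lipschitz constant of $f$ on the cube. By (9), $-x_i\le\tau f_i(x)\le1-x_i$ there. So $G_i=x_i+\tau f_i$ maps the cube into $[0,1]$. By Proposition 2, choose $\varphi_i$ within $\tau\varepsilon/4$ of $G_i$ in $C^r$. Build the network with all $\tau_i=\tau$, and put

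$$f^0(x)=(\varphi(x)-x)/\tau .$$

Then $\|f^0-f\|_{C^r}\le\varepsilon/4$. Since $0<\varphi_i<1$, the field $f^0$ points strictly into the cube. Claim (I) follows from Proposition 3, for every $\eta$.

For claim (II), collect the temperatures other than $x$ in a vector $Z$. Then (4) consists of (8) and an equation $\eta\dot Z=\Phi(x,Z)$, where $\Phi$ is smooth and independent of $\eta$.

We use Fenichel's theorem [12], [13] in the following form. Suppose that $\Phi(x,Z^0(x))=0$ for a smooth $Z^0$, and that $\partial_Z\Phi(x,Z^0(x))$ is Hurwitz, for all $x$ in a compact convex domain with smooth boundary. Then, for small $\eta$, there is a locally invariant graph $Z^\eta$, with $Z^\eta\to Z^0$ in $C^r$ as $\eta\to0$. It attracts nearby solutions exponentially while $x$ remains in the domain.

For $x\in[0,1]^d$, solve $\Phi=0$ element by element in the direction of flow. The junction $\mathsf L$ and the pipe $\mathsf L\to\mathsf D$ get the value $0$. Each remaining element except $\mathsf D$ gets a convex combination of earlier values, with weights depending only on $x$. The equation of $\mathsf D$ becomes

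$$\eta\dot x_0=h-\frac{p_0x_0}{\theta+x_0}.\tag{10}$$

Its right-hand side vanishes at $x_0=\theta h/(p_0-h)\in[0,1)$. This defines $Z^0$.

In flow order, $\partial_Z\Phi$ is triangular except possibly for the dependence on $x_0$ of the flows through $\mathsf L$ and $\mathsf L\to\mathsf D$. Those flows multiply temperature differences that vanish at $Z^0$, so the matrix is triangular there. Its diagonal entry at $\mathsf D$ is $-\theta p_0/(\theta+x_0)^2$, and every other diagonal entry is minus an inflow. The matrix is therefore Hurwitz. This property and the positivity of the flows extend to a smooth convex neighborhood of the cube.

Fenichel's theorem now gives a graph whose reduced field $\tilde f$ tends to $f^0$ in $C^r$. For small $\eta$, on and near this graph, $\dot x$ points strictly into the cube and all flows are positive. Hence $x$ never leaves the cube, and (II) follows.

For claim (III), define $\Psi(X)=(y-x)/\tau-f(x)$. By (8), $\dot x-f(x)=\Psi(X)$ under any controller. By Proposition 4, we can fix $\eta$ so small that (II) holds and every solution of (4) in $[0,1]^N$ has $\|\Psi\|\le\varepsilon/2$ after time $\varepsilon$.

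Given $t\ge\varepsilon$, apply Proposition 1 with $t_0=t-\varepsilon$. Since $\Psi$ is locally Lipschitz, $\|\Psi(X(t))\|\le\varepsilon/2+O(\delta)$ uniformly in $t$. Take $\delta$ small. ∎

**Remark 1.** Compact hyperbolic invariant sets persist, up to orbit equivalence, under $C^1$-small perturbations [14]. By (II), two consumers therefore suffice for any finite number of attracting equilibria. Three suffice for an attracting limit cycle, and four for a suspended horseshoe. All variables regulated in [1] stay exactly at their setpoints during these motions.

**Remark 2.** Claim (III) gives a lower bound for other controllers. Use polar coordinates about the center of the unit square. Let $f$ be given by $\dot\rho=\rho_0-\rho$, $\dot\alpha=1$ near a circle of radius $\rho_0<1/2$, and let it vanish near the boundary. During $[0,\varepsilon]$, $x$ moves by $O(\varepsilon/\tau)$, and $\tau$ depends only on $f$. So for small $\varepsilon$, every $\delta$-regulated solution that starts on the circle stays near it and rotates forever. To make such a solution converge, a controller must alter a free flow, reverse a flow, or allow a regulation error above $\delta\Delta$.

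## IV. Complexity of the flow assumption

We now turn to the flow assumption. For the constructions in this section, $\theta$ and $\gamma$ are rational. We first let the network run a computation, and then make acceptance release stored hot water.

### A. Simulation of a machine

Fix a deterministic Turing machine $\mathcal M$ that never leaves the $n$ cells holding its input and does not start in an accepting state.

**Proposition 5.** There are constants $t_*,\eta_0>0$, independent of $n$, with the following property. For each fixed rational $\eta\in(0,\eta_0]$, one can compute from the input, in polynomial time, a network as in Section III-C with $N=O(n)$ and a rational matched initial state such that:

**(I)** If $\mathcal M$ does not accept, then $x_1(t)\le2\gamma$ for all $t$.

**(II)** If $\mathcal M$ accepts at step $m$, then there is $t_1\ge m$ with $x_1\le2\gamma$ on $[0,t_1]$ and $x_1\ge1-2\gamma$ on $[t_1+t_*,\infty)$.

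*Proof.* Encode each cell, including the state if the head is there, by a fixed number of bits. Let halting configurations repeat forever. We may assume that $\mathcal M$ accepts with its head on the first cell, and that bit $1$ equals one exactly in accepting configurations. The next value of bit $j$ is a Boolean function of the bits of at most three cells. Let $B_j$ be its multilinear extension.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[2/3,\infty)$. The coordinates of $x$ are state variables $s_j$, with $s_1=x_1$, buffer variables $b_j$, and a clock $(c_1,c_2)$. We assign a target function $G$ to each coordinate. For $s_j$ and $b_j$ the time constant is $1$, and

$$\begin{aligned}G_{b_j}&=\psi(c_1)\,B_j(\psi(s))+(1-\psi(c_1))\,\psi(b_j),\\ G_{s_j}&=\psi(1-c_1)\,\psi(b_j)+(1-\psi(1-c_1))\,\psi(s_j).\end{aligned}$$

For the clock, write $(c_1-\frac12)+\mathrm i(c_2-\frac12)=\rho e^{\mathrm i\alpha}$. Its time constant is $\tau_{\rm c}=\lceil\frac32\ln(1/\gamma)\rceil$, and

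$$G_{c_1}+\mathrm iG_{c_2}=(1+\mathrm i)\Big(\tfrac12+\tfrac14\mu(\rho)e^{\mathrm i\alpha}\Big).$$

Here $\mu$ is smooth with values in $[0,1]$, vanishes near $0$, and equals $1$ for $\rho\ge1/6$.

All targets are smooth and take values in $[0,1]$. Up to renaming variables, they form a finite list that is independent of $n$. By Proposition 2, fix a formula within $\gamma/2$ of each target, using only the variables on which that target depends. The resulting network has $O(n)$ elements.

The constant in Proposition 4 is independent of $n$. So there is $\eta_0$ such that, for $\eta\le\eta_0$ and a matched initial state,

$$|\tau_i\dot x_i+x_i-G_i(x)|\le\gamma\qquad\text{for all }i\text{ and }t\ge0.\tag{11}$$

Start with $s$ equal to the initial configuration, $b=0$, $\rho=1/4$ and $\alpha=-\pi/2$.

*The clock.* Since $\sqrt2\gamma<1/20$, inequality (11) gives, for $\rho\ge1/6$,

$$|\tau_{\rm c}\dot\rho+\rho-\tfrac14|<\tfrac1{20},\qquad|\tau_{\rm c}\rho\dot\alpha-\tfrac14|<\tfrac1{20}.$$

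Thus $\rho\in[1/5,3/10]$ and $\tau_{\rm c}\dot\alpha\in[2/3,3/2]$ for all time. Time splits into alternating *compute phases*, where $\cos\alpha\ge0$, and *copy phases*, where $\cos\alpha\le0$. Each phase lasts between $1$ and $t_*:=5\tau_{\rm c}$.

Each phase contains a *window* in which $\alpha$ is within $1/2$ of a multiple of $\pi$. The window lasts at least $2\tau_{\rm c}/3\ge\ln(1/\gamma)$. In it, $|c_1-\frac12|\ge\frac15\cos\frac12>\frac16$.

*The registers.* Say that a variable *stores* a bit if it is within $2\gamma$ of that bit. Inequality (11) has two consequences.

1. If the target equals a given bit throughout a window, then the variable stores that bit at the end of the window.
2. If the target equals a given bit whenever the variable is within $1/3$ of it, then the bit, once stored, remains stored.

Suppose that $s$ stores a configuration at the start of a compute phase. During this phase $\psi(1-c_1)=0$, so $s$ keeps the configuration. In the window $\psi(c_1)=1$, so at its end $b$ stores the next configuration. By the second consequence, $b$ keeps it for the rest of the phase.

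In the following copy phase $\psi(c_1)=0$, so $b$ still keeps the new configuration. By the same argument, $s$ stores it at the end of that phase. Bits that do not change remain stored throughout.

By induction, each revolution of the clock performs one step of $\mathcal M$. This proves (I), and it proves (II) with $t_1$ the start of the $m$th copy phase. ∎

### B. Release of stored heat

Let $\beta\in(0,1/10]$ be rational with $4\Lambda\beta<1$. Set $\gamma=\beta^2/(3\Lambda)$, which is admissible in Section III-A. Fix a rational $\eta\le\eta_0$ with $e^{-1/(3\eta)}\le\beta$, so that $\eta<1/3$.

Take the network of Proposition 5. Let $A_0$ be its value of $A$, and put $K=\lceil A_0/\beta\rceil$. Replace the pipe $\mathsf L\to\mathsf M_1$ of path $1$ by the path

$$\mathsf L\to\mathsf Y_1\leftarrow\mathsf R_1\leftarrow\mathsf U_1\to\cdots\to\mathsf Y_K\leftarrow\mathsf R_K\leftarrow\mathsf U_K\to\mathsf M_1 .$$

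For each $k$, add chords $\mathsf L\to\mathsf U_k$, $\mathsf H\to\mathsf R_k$ and $\mathsf Y_k\to\mathsf D$, with flows $1$, $\beta$ and $1+\beta$. Raise the outflow of tank 2 by $\beta K$. Now $A=A_0+(1+\beta)K$, and $p_0$ is again defined by (7).

Each *reservoir* $\mathsf R_k$ has volume $\Omega=(t_*+1)/\beta$, and the other new elements have volume $\eta$. The reservoirs and the pipes $\mathsf H\to\mathsf R_k$ and $\mathsf R_k\to\mathsf Y_k$ start at temperature $1$. The $\mathsf C_i$ and the working elements start as before. All other elements start at $0$.

With $w=\sigma(x_1)$, the new tree pipes carry $1-w$, $w+\beta$ and $w$, so all flows remain positive. The trajectory $x(t)$ is unchanged.

**Proposition 6.** **(I)** We have $x_0\le3\beta$ for all time if $\mathcal M$ does not accept, and on $[0,t_1]$ if it does. **(II)** If $\mathcal M$ accepts, then $x_0\ge1-4\Lambda\beta$ at some time. **(III)** At all times,

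$$\left|\frac{\sum_iq_{\mathrm c,i}}{\sum_ip_i}-\frac1{\theta+x_0}\right|\le\beta .$$

*Proof.* The junctions $\mathsf L$ and $\mathsf U_k$, and the pipes leaving them, remain at $0$. The $K$ new cells evolve identically. Let $x_R,x_P,x_Y,x_O$ be the temperatures of $\mathsf R_k$, $\mathsf R_k\to\mathsf Y_k$, $\mathsf Y_k$ and $\mathsf Y_k\to\mathsf D$. Then

$$\begin{aligned}\Omega\dot x_R&=\beta(1-x_R)-wx_R,&\eta\dot x_P&=(w+\beta)(x_R-x_P),\\ \eta\dot x_Y&=(w+\beta)x_P-(1+\beta)x_Y,\quad&\eta\dot x_O&=(1+\beta)(x_Y-x_O).\end{aligned}$$

The temperature $x_0$ obeys (10), with

$$0\le h-K(1+\beta)x_O\le A_0\le\beta K .$$

While $x_1\le2\gamma$, (5) gives $w\le3\Lambda\gamma=\beta^2$. The bounds $x_R\ge1-\beta$, $(1+\beta)x_Y\le2\beta$ and $(1+\beta)x_O\le2\beta$ are then preserved. Hence $h\le3\beta A$. Since $p_0/(\theta+x_0)\ge A$, equation (10) preserves $x_0\le3\beta$. This proves (I).

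Suppose that $\mathcal M$ accepts. Because $\Omega\dot x_R\ge-1$, both $x_R$ and $x_P$ are at least $1-2\beta$ until time $t_1+t_*+1$. On the unit interval ending at that time, (5) gives $w\ge1-\beta^2$, and so

$$\frac{(w+\beta)x_P}{1+\beta}\ge1-3\beta .$$

By the choice of $\eta$, we have $x_Y\ge1-4\beta$ after the first third of this interval, and $x_O\ge1-5\beta$ after the second third. During the last third,

$$h\ge(A-A_0)(1-5\beta)\ge(1-6\beta)A .$$

On the other hand, for $x_0\in[0,1]$,

$$\frac{p_0x_0}{\theta+x_0}\le A\Big(1+\gamma-\frac{\theta(1-x_0)}{\theta+x_0}\Big)\le A\Big(1+\beta-\frac{2(1-x_0)}\Lambda\Big).$$

So during the last third, $\eta\dot x_0\ge\beta A\ge A_0\ge1$ as long as $1-x_0\ge4\Lambda\beta$. Since $\eta<1/3$, claim (II) follows.

Every path has an odd mixer, so $A_0\ge d$ and $p_0\ge d(\theta+1)/\beta$. Also $p\le\theta(\theta+1)$, and hence $dp\le\beta\theta p_0$. All the numbers $1/(\theta+x_i)$ lie in $(0,1/\theta]$. The difference in (III) is therefore at most $dp/(\theta p_0)\le\beta$. ∎

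### C. Overall classification

For a DHS with at least two producers, define

$$T^\sharp=T_{\mathrm c}^\star+\frac{\sum_iP_{\mathrm c,i}}{q_{\rm fix}} .$$

This is the supply temperature at which the constant tank outflows alone would meet the total demand.

**Theorem 2.** Consider DHSs with at least two producers that satisfy Assumption 1, in closed loop with the controllers of [1]. Let the initial state be regulated, with all supply temperatures in $[T_{\rm lo},T_{\rm hi}]$.

**(I)** If $T^\sharp\ge T_{\rm hi}$, the flow assumption holds.

**(II)** If $T^\sharp<T_{\rm lo}$, it fails at $t=0$.

**(III)** Fix any rational $T_{\mathrm c}^\star<T_{\rm lo}<T^\sharp<T_{\rm hi}$. Deciding the flow assumption from rational system data and initial state is PSPACE-hard. This holds already for meshed systems with three producers in which no pipe flow reverses.

**(IV)** For the same temperatures, there are $c>0$ and such systems with arbitrarily large $N$ in which $q_{\mathrm{st},1}$ is positive on $[0,2^{cN}]$ and later becomes negative. In these systems, the ratio of volume to flow of every element is bounded independently of $N$.

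*Proof.* With $x^\sharp=(T^\sharp-T_{\rm lo})/\Delta$, equation (3) becomes

$$q_{\mathrm{st},1}=\sum_ip_i\Big(\frac1{\theta+x_i}-\frac1{\theta+x^\sharp}\Big).\tag{12}$$

If $x^\sharp\ge1$, this is non-negative on $[0,1]^N$, and that set is then forward invariant. If $x^\sharp<0$, it is negative there. This proves (I) and (II).

For $x^\sharp\in(0,1)$, fix $\beta$ so small that

$$\frac1{\theta+3\beta}-\beta>\frac1{\theta+x^\sharp}>\frac1{\theta+1-4\Lambda\beta}+\beta .\tag{13}$$

Take the network of Section IV-B. Add a third producer with setpoint $T_{\rm lo}$, whose tank feeds $\mathsf L$ through a new junction and a new pipe. Both have volume $\eta$ and initial temperature $0$. Set

$$q_{\mathrm{st},3}=\frac{\sum_ip_i}{\theta+x^\sharp}-q_{\mathrm{st},2},$$

which gives $T^\sharp$ its prescribed value.

This flow is positive. Indeed, there are at most $2\sum_ig_i$ leaves, while $A_0\ge1+\sum_i(g_i+1)$. Hence $q_{\mathrm{st},2}\le2A_0+\beta K\le3\beta A$. By (7), $q_{\mathrm{st},3}\ge(1-3\beta)A$.

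The new tank only replaces part of the outflow of tank 1 by water of the same temperature. It therefore changes none of the previous temperatures or pipe flows. By Proposition 6, (12) and (13), $q_{\mathrm{st},1}$ stays positive forever if $\mathcal M$ does not accept. If $\mathcal M$ accepts, then $q_{\mathrm{st},1}$ is positive on $[0,t_1]$ and later becomes negative.

There is a fixed machine of the kind considered whose acceptance problem is PSPACE-complete [15, Problem AL3]. The construction takes polynomial time, and PSPACE is closed under complement. This proves (III).

For (IV), let $\mathcal M$ count in binary through all $2^n$ tape contents and then accept. Then $t_1\ge2^n$ and $N=O(n)$. All volumes belong to $\{\eta,a,a\tau_{\rm c},\Omega\}$, and all pipe flows are bounded below by a positive constant independent of $n$. ∎

## V. Concluding remarks

We have examined two limits of the stability theorem in [1]. On meshed networks with constant free flows, staying between the producer setpoints is, up to approximation, the only constraint on the smooth dynamics that the inlet temperatures can follow. Redesigning the producer and consumer controllers does not change this, provided that they regulate accurately and reverse no flow. Moreover, unless P = PSPACE, no polynomial-time test decides the flow assumption at any fixed rational level strictly between the two elementary bounds.

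These are worst-case statements. The networks are purpose-built, have many chords with controlled flows, and contain elements of very different volumes. We do not know whether either theorem holds for radial networks, or for meshed networks whose loop flows are set by friction alone.
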